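# Parallel Composition of Inferential Privacy for Interleaved Time-Series Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A time series is often recorded by several parties in turns, each of whom publishes something about its own share. Song and Chaudhuri showed that when two parties hold two disjoint segments of a Markov chain, their Pufferfish privacy parameters at worst add. We ask what happens when the two shares are disjoint but interleaved.

We show that the answer is governed by the max-influences across the points where the data changes hands. The joint release loses at most as much extra privacy as the advanced composition of differentially private mechanisms with these parameters. For every stationary ergodic chain and every schedule with finite max-influences, this bound is attained, up to constants depending on the chain, by two releases that are each perfectly private. Such releases can reveal all the data with probability tending to one exactly when the sum of the squared max-influences diverges. Up to a logarithmic term, these lower bounds persist when each release must be perfectly private against all time-homogeneous Markov chains at once.

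## I. Introduction

Few time series have a single observer. A person's activity is logged by a phone during the day and by a bedside sensor at night, and a vehicle passes back and forth between two networks. Each observer may wish to publish an analysis of its own records without exposing the subject's state at any particular time.

Differential privacy [7] handles disjoint records by parallel composition: the joint guarantee is the weaker of the individual ones. It does not by itself limit inference from correlated records. The Pufferfish framework [9] does, and it has been applied to time series by modeling the data as a Markov chain [17].

Pufferfish mechanisms can compose badly when they are run on the same data. For disjoint data, however, Song and Chaudhuri [16] proved a positive result that covers all mechanisms. If Alice holds one segment of the chain and Bob holds a later one, their privacy parameters at worst add. In particular, two releases that leak nothing about any single time still leak nothing, together, about any time they cover.

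In that theorem the data changes hands once. In this paper we let it change hands many times, and ask how far apart the turns must be. Let $\eta_1,\dots,\eta_m$ be the max-influences across the $m$ hand-overs. Our *upper bound* says that each hand-over costs about as much as one $\eta_g$-differentially private release. Our main results are *lower bounds*, which show that this price is paid even when both releases are perfectly private.

For example, give Alice the odd times and Bob the even times. Each can publish an output that is exactly independent of every single $X_t$, under every time-homogeneous Markov chain. Yet under any fixed stationary chain with positive transitions that is not i.i.d., the two outputs determine the entire series with probability tending to one.

### A. Related Work

Failures of sequential composition for Pufferfish appear in [9], [16]. Bai et al. [1] exhibit mechanisms that leak nothing in one run and reveal the dataset after repeated runs. One of them publishes the data next to a decoy, an idea we also use. Their runs all read the same data, and their zero-leakage examples have a single prior. Our releases share no record, and can have zero leakage for all homogeneous Markov priors.

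Positive results are known for mechanisms built from differential privacy [1], [4], [16], [17], and for noisy iterations [13]. Breutigam and Reischuk [3] study parallel composition for independent records. To our knowledge, the two-segment theorem of [16] is the only published parallel composition result for arbitrary Pufferfish mechanisms on a Markov chain.

Rassouli, Rosas and Gündüz [14] show that, for one prior, a release independent of each of $n$ records can narrow the dataset down to $O(n)$ candidates. We need lists whose size does not grow with $n$, or which work for a continuum of priors, and whose false entries are independent of the true one. Picking the correlated pair out of two lists is Slepian–Wolf decoding [15]. Dodis and Smith [6] construct messages that hide functions of a high-entropy source but allow its recovery from a noisy copy. In our setting the correlated copy is hidden as well.

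Our upper bound is a reduction to the argument for advanced composition [8], in its bounded-range form [5]. The function $K$ below is the one that describes the tails of Rademacher sums [11].

## II. Preliminaries

### A. Time Series Data and Markov Chains

The data is a Markov chain $X_1\to\dots\to X_T$ on $[k]$, with $k\ge2$. For $I\subseteq[T]$ we write $X_I=(X_t)_{t\in I}$. A *schedule* is a pair of disjoint nonempty sets $A,B\subseteq[T]$. Alice observes $X_A$ and Bob observes $X_B$.

**Example 1.** Two sensors save power by sampling alternately. Then $A$ and $B$ are the odd and the even times.

**Example 2.** Two providers monitor a patient in shifts, and discard the readings near each change of shift. Then $A$ and $B$ consist of alternating intervals separated by gaps.

### B. The Pufferfish Privacy Framework

The secrets are the events $X_i=a$, and the adversary's prior belongs to a set $\Theta$ of Markov chains.

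**Definition II.1.** A mechanism $M$ is *$(\epsilon,\delta)$-private on $I$ under $\Theta$* if
$$\Pr_\theta(M(X)\in E\mid X_i=a)\le e^\epsilon\Pr_\theta(M(X)\in E\mid X_i=b)+\delta$$
for all $\theta\in\Theta$, all $i\in I$, all events $E$, and all values $a,b$ of positive probability. We omit $\delta$ when it is zero. We call $M$ *perfectly private* if it is $0$-private on all of $[T]$.

Thus a perfectly private output is independent of each single $X_t$, whether or not the mechanism observes $X_t$.

**Definition II.2 (max-influence [17]).**
$$e_\Theta(X_t\mid X_s)=\sup_{\theta\in\Theta}\max_{a,b,z}\log\frac{\Pr_\theta(X_t=z\mid X_s=a)}{\Pr_\theta(X_t=z\mid X_s=b)},$$
where $a,b,z$ range over values of positive probability.

**Previous Results on Composition.** Suppose that $M_A(X_A)$ is $\epsilon_A$-private on $A$ and $M_B(X_B)$ is $\epsilon_B$-private on $B$. The two mechanisms always use independent randomness. The general parallel composition theorem of [16] implies the following.

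**Theorem II.3 ([16]).** *If $A$ and $B$ are intervals, the pair is $\min\{\epsilon_A+\epsilon_B,\ \max(\epsilon_A,\epsilon_B)+\eta\}$-private on $A\cup B$. Here $\eta$ is the larger of the two max-influences between the facing endpoints.*

## III. Results

**Setup.** A *hand-over* is a pair of consecutive elements of $A\cup B$ with different owners. List the hand-overs in time order as $s_g<t_g$, for $g=1,\dots,m$, and put
$$\eta_g=e_\Theta(X_{t_g}\mid X_{s_g}),\qquad S_1=\sum_g\eta_g,\qquad S_2=\sum_g\eta_g^2 .$$
We assume throughout that every $\eta_g$ is finite. Let $\eta_{(1)}\ge\dots\ge\eta_{(m)}$ be the sorted values. For $0<\delta\le1/e$ and $u=\log(1/\delta)$, define
$$K(u)=\sum_{g\le u}\eta_{(g)}+\Big(u\sum_{g>u}\eta_{(g)}^2\Big)^{1/2},\qquad \Lambda(\delta)=S_2+K(u),$$
and let $\Lambda(0)=S_2+S_1$. If all $\eta_g$ equal $\eta\le1$, then $\Lambda(\delta)$ is of order $\min\{m\eta,\ m\eta^2+\eta\sqrt{mu}\}$, the familiar advanced composition bound.

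The *loss at $\delta$* of a pair of mechanisms is the least $\epsilon\ge0$ for which the pair is $(\epsilon,\delta)$-private on $A\cup B$.

### A. Upper Bound

**Theorem III.1.** *Let $\Theta$ be any set of Markov chains, not necessarily homogeneous. Let $M_A$ be $\epsilon$-private on $A$ and $M_B$ be $\epsilon$-private on $B$. The loss of the pair at $0$ is at most $\epsilon+2S_1$. Its loss at $\delta=e^{-u}$ is at most*
$$\epsilon+\min\{S_2+2\sqrt{uS_2},\ 4\Lambda(\delta)\}.$$

For a secret of Alice's, the proof allows Bob to publish his data in the clear. One might therefore expect a much better bound when Bob is also private, as happens in Theorem II.3. We show next that there is none.

### B. Lower Bounds

From now on $\theta=(\pi,P)$ is an irreducible, aperiodic chain started in its stationary distribution. Max-influences, losses and error probabilities are computed under $\theta$. The letters $c,C$ denote positive constants that depend only on $\theta$ and may change from line to line. They do not depend on $T$, the schedule or $\delta$.

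**A Known Chain**

**Theorem III.2.** *For every schedule there are mechanisms $M_A,M_B$, each perfectly private under $\{\theta\}$, from whose outputs $(X_A,X_B)$ can be recovered exactly with error probability at most $Ce^{-cS_2}$. Conversely, if $M_A$ is $0$-private on $A$ and $i\in A$, then every estimator of $X_i$ from the two outputs errs with probability at least $ce^{-CS_2}$.*

So along any sequence of schedules, perfectly private releases can allow reconstruction with vanishing error if and only if $S_2\to\infty$. The lengths of the turns play no role.

The idea is that each party hides its trace in a list of decoys. Only the two true traces are correlated across the hand-overs, and this identifies them.

When $S_2$ is small, a typical pair of outputs is harmless. Rare outputs are not, and they account for the rest of Theorem III.1.

**Theorem III.3.** *For every schedule and every $\delta\in[0,1/e]$ there are mechanisms $M_A,M_B$, each perfectly private under $\{\theta\}$, whose loss at $\delta$ is at least $c\Lambda(\delta)-C$.*

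Hence the worst loss of two perfectly private releases lies between $c\Lambda(\delta)-C$ and $4\Lambda(\delta)$.

**All Homogeneous Chains**

A natural defense is to enlarge $\Theta$. Let $\Theta_{\rm all}$ contain every time-homogeneous chain on $[k]$, with every initial distribution.

**Theorem III.4.** *Fix a schedule.*

1. *For every $\gamma\in(0,1/2]$ there are two mechanisms, each perfectly private under $\Theta_{\rm all}$, with the following property. Under every $\theta$ as above, $(X_A,X_B)$ can be recovered from their outputs with error probability at most $5\gamma+(T/\gamma)^Ce^{-cS_2}$.*
2. *For every such $\theta$ and every $\delta\in[0,1/e]$ there are two mechanisms, each perfectly private under $\Theta_{\rm all}$, whose loss at $\delta$ is at least $c\Lambda(\delta)-C\log T$.*

In Example 1 we have $S_2=(T-1)\eta_1^2$. Taking $\gamma=1/T$ gives the claim made in the introduction.

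**How Long Should the Gaps Be?**

Let $\lambda$ be the spectral radius of $P-\mathbf 1\pi$, and suppose $\lambda>0$. Let $m\to\infty$, and let all hand-overs have the same gap
$$t_g-s_g=(b+o(1))\,\frac{\log m}{\log(1/\lambda)},\qquad b>0 .$$
By Gelfand's formula and Lemma A.2(a), $\eta_g=m^{-b+o(1)}$. The theorems then give three regimes.

**Corollary III.5.**

1. *If $b>1$, any two $\epsilon$-private releases have loss at most $\epsilon+o(1)$ at $\delta=0$.*
2. *If $1/2<b<1$, they have loss at most $\epsilon+o(1)$ at $\delta=m^{-r}$, for every fixed $r>0$. However, some perfectly private pair has loss $m^{1-b+o(1)}$ at $\delta=0$.*
3. *If $b<1/2$, some perfectly private pair reveals $(X_A,X_B)$ with probability $1-o(1)$.*

*If $T\le m^{O(1)}$, the pairs in 2 and 3 can be taken perfectly private under $\Theta_{\rm all}$.*

## IV. Conclusion

When two parties take turns observing a Markov chain, every hand-over consumes privacy budget, however private the individual releases are. For arbitrary mechanisms, the gaps between turns must grow logarithmically with the number of turns, and pure privacy needs gaps twice as long as approximate privacy does.

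Our lower bounds concern worst-case mechanisms, and do not conflict with the guarantees known for the Markov Quilt Mechanism. They leave open the exact order of the loss when $\Lambda(\delta)$ is below a constant. We also do not know whether the $\log T$ term in Theorem III.4 is needed, or whether its mechanisms can be made efficient.

## Appendix

### A. Proof of the Upper Bound

**Proof of Theorem III.1.** Fix $\theta\in\Theta$. By symmetry, consider a secret at a time $i\in A$. A *turn* of Bob's is a maximal run of his times in $A\cup B$.

Given $X_A=x$, Bob's turns are independent. The turn between hand-overs $g$ and $g+1$ takes the value $z$ with probability proportional to
$$\Pr(z_{t_g}\mid x_{s_g})\,\Pr(z\mid z_{t_g})\,\Pr(x_{t_{g+1}}\mid z_{s_{g+1}}).$$
For a turn at either end of the schedule, only one factor depends on $x$. Since the $\eta_g$ are finite, the support does not depend on $x$.

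Fix $x,x'$ of positive probability, and let $\ell_j(z)$ be the log-likelihood ratio of turn $j$ under $x$ against $x'$. As $z$ varies, the contribution of the first factor ranges over an interval of length at most $2\eta_g$, and that of the last over one of length at most $2\eta_{g+1}$. So $\ell_j$ lies in an interval of length $\xi_j\le2(\eta_g+\eta_{g+1})$, and this interval contains $0$.

Each hand-over borders exactly one of Bob's turns, so $\sum\xi_j\le2S_1$ and $\sum\xi_j^2\le8S_2$. In particular, $\sum\ell_j\le2S_1$ always.

Given $x$, we have $\mathbb Ee^{-\ell_j}=1$, so Hoeffding's lemma gives $\mathbb E\ell_j\le\xi_j^2/8$. By Hoeffding's inequality, $\sum\ell_j\le S_2+2\sqrt{uS_2}$ except with probability $\delta$.

Alternatively, the turns bordering the $\lfloor u\rfloor$ most influential hand-overs contribute at most $4\sum_{g\le u}\eta_{(g)}$. Applying the previous bound to the other turns gives $\sum\ell_j\le4\Lambda(\delta)$ except with probability $\delta$.

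Let $\epsilon'$ be any of these three bounds, with $\delta=0$ for the first, and write $Y_A,Y_B$ for the outputs. For an event $E$ with sections $E_y$, we obtain
$$\max_x\Pr(Y_B\in E_y\mid x)\le e^{\epsilon'}f(y)+\delta,\qquad f(y)=\min_x\Pr(Y_B\in E_y\mid x).$$
The outputs are independent given $X_A$. Therefore
$$\begin{aligned}\Pr(E\mid X_i=a)&\le e^{\epsilon'}\,\mathbb E[f(Y_A)\mid X_i=a]+\delta\\&\le e^{\epsilon+\epsilon'}\,\mathbb E[f(Y_A)\mid X_i=b]+\delta\le e^{\epsilon+\epsilon'}\Pr(E\mid X_i=b)+\delta.\qquad\blacksquare\end{aligned}$$

### B. Proofs of the Lower Bounds

Fix $L$ with $P^L>0$ entrywise. Let $p$ be the infimum of the nonzero entries of $P,P^2,\dots$. Since $P^d\to\mathbf 1\pi$, we have $0<p\le\min_a\pi(a)\le1/2$. Put
$$h_d(a,b)=\frac{P^d(a,b)}{\pi(b)}-1,\qquad h^g=h_{t_g-s_g},\qquad W(z)=\sum_g h^g(z_{s_g},z_{t_g}).$$
The function $h_d$ has $\pi$-mean zero in each argument. We write $\|\cdot\|$ for the maximum norm.

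Let $P_A,P_B$ be the laws of $X_A,X_B$, and let $J$ be their joint law. Put $J_0=P_A\otimes P_B$ and $R=J/J_0$. A point mass at $x$ is written $\mathbf 1_x$.

**Proof of Theorem III.2.** Let both parties use the mechanism of Lemma A.4 with a prime $q$. The decoder looks for a unique pair of traces, one from each list, in the set $G$ of Lemma A.2(d).

Except with probability $C/q$, both position variables are nonzero. Condition on their values, which are independent of the data. The true pair then has law $J$.

Any other entry of Alice's list has law $P_A$ given $X_A$, so it is independent of Bob's data and list. The same holds with the parties exchanged. Hence each of the $q^6-1$ false pairs has law $J_0$.

The error probability is thus at most $C/q+q^6e^{-cS_2}$. A prime $q$ between $e^{cS_2/7}$ and $2e^{cS_2/7}$ gives the first claim.

For the converse, let $\zeta$ and $\zeta_0$ be the error probabilities when the data has law $J$ and $J_0$. Under $J_0$, the state $X_i$ is independent of the pair of outputs, so $\zeta_0\ge p$. By data processing, Lemma A.2(b) and $\mathbb E_{J_0}W=0$,
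$$\zeta_0\log(1/\zeta)-\log2\le \mathrm{KL}(J_0\|J)=-\mathbb E_{J_0}\log R\le CS_2 .\qquad\blacksquare$$

**Proof of Theorem III.3.** By Theorem III.2 and Lemma A.7(a), some perfectly private pair has loss at least $cS_2-C$. It suffices to find another with loss at least
$$cK(u)-C(1+S_2),\tag{1}$$
because a suitable convex combination of the two bounds is at least $c\Lambda(\delta)-C$. The case $\delta=0$ follows from the case $u=m$, where $K(u)=S_1$.

Take $A',B',\kappa$ from Lemma A.5. We may assume $\kappa\ge0$, since otherwise (1) is trivial. As $K(u)\le2\sqrt{uS_2}\le u+S_2$, we may also assume that $u$ exceeds any given constant.

The parties discard their data outside $A'$ and $B'$. Each applies Lemma A.3 with $N=1$ and $\alpha=p^2/4$. This is allowed because all consecutive pair probabilities are at least $p^2$. The resulting chains $\rho_x,\rho_y$ have all transition probabilities at least $3p/4$.

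Consider outputs $(x,y)$ with $w:=W'(x,y)\ge\kappa$. The posterior of $(X_{A'},X_{B'})$ is proportional to $R'\cdot(\nu_x\otimes\nu_y)$, where
$$\nu_x=\alpha\mathbf 1_x+(1-\alpha)\rho_x,\qquad \nu_y=\alpha\mathbf 1_y+(1-\alpha)\rho_y .$$
By Lemma A.2(b), the component $\mathbf 1_x\otimes\mathbf 1_y$ contributes mass at least $\alpha^2e^{w-CS_2}$.

The marginal of $\rho_x$ at time $t$ is $(\pi-\alpha\mathbf 1_{x_t})/(1-\alpha)$, and similarly for $\rho_y$. Put $\beta=\alpha/(1-\alpha)\le1/2$. Since each $h_d$ is centered in each argument, the means of $W'$ under $\mathbf 1_x\otimes\rho_y$, $\rho_x\otimes\mathbf 1_y$ and $\rho_x\otimes\rho_y$ are exactly
$$-\beta w,\qquad-\beta w,\qquad\beta^2w .$$
By Lemma A.2(b) and (c), these three components contribute at most $e^{w/4+CS_2}$ in total. So the posterior probability that $(X_{A'},X_{B'})\ne(x,y)$ is at most $\alpha^{-2}e^{-3\kappa/4+CS_2}$.

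On an event of probability $\alpha^2$, independent of the data, both outputs equal the inputs. By Lemma A.5(b) and (c), outputs with $w\ge\kappa$ therefore occur with probability at least $\alpha^2e^{-u/2}/4$. For large $u$ this is at least $4k\delta$, and Lemma A.7(b) gives (1). $\blacksquare$

**Proof of Theorem III.4.** Let both parties use Lemma A.6, with decoy laws $\mu_A,\mu_B$, and put $\Psi=J/(\mu_A\otimes\mu_B)$. If lists $(x^l)$ and $(y^{l'})$ are published, the posterior under $\theta$ of the two true positions is proportional to $\omega_l\,\omega'_{l'}\,\Psi(x^l,y^{l'})$. The weights $\omega_l,\omega'_{l'}$ lie in $[1/2,1]$.

Run the mechanisms on inputs $(x,y)$ drawn from *any* coupling of $P_A$ and $P_B$. Consider the lists before the decision to publish them. A false pair contains a decoy that is independent of the other member of the pair. If the decoy is Alice's, averaging over it gives
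$$\sum_{x'}\mu_A(x')\Psi(x',y')=P_B(y')/\mu_B(y')\le T^C,$$
and the other case is symmetric.

By Markov's inequality, each of the following holds except with probability $\gamma$:

- the sum of $\Psi$ over all false pairs is at most $(T/\gamma)^C$;
- $\mu_A(x)\le P_A(x)/\gamma$;
- $\mu_B(y)\le P_B(y)/\gamma$.

The last two give $\Psi(x,y)\ge\gamma^2R(x,y)$. So with probability at least $1-5\gamma$, both lists are published and
$$\Pr_\theta\big((X_A,X_B)\ne(x,y)\mid\text{outputs}\big)\le (T/\gamma)^C/R(x,y).\tag{2}$$

For part 1, take the coupling $J$. For any $r>0$, Lemma A.2(d) gives
$$J(R<r)\le J(G^c)+rJ_0(G)\le(1+r)e^{-cS_2}.$$
With $r=e^{cS_2/2}$, inequality (2) shows that the maximum a posteriori decoder has the stated error.

For part 2, first take $\gamma=e^{-c'S_2}/2$ in part 1, with $c'$ small. Lemma A.7(a) gives a pair with loss at least $cS_2-C\log T$.

As in the previous proof, it remains to obtain (1) up to an additive $C\log T$, assuming that $\kappa\ge0$ and $u$ is large. Apply (2) to the schedule $(A',B')$ and the coupling $\tilde J$ of Lemma A.5, with $\gamma=1/20$. With probability at least $0.9-0.25>1/2$, we have $R'\ge e^\kappa$ and the posterior puts mass at least $1-T^Ce^{-\kappa}$ on one point.

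By Lemma A.5(c), outputs with such a posterior have probability at least $e^{-u/2}/4\ge4k\delta$ under $\theta$. By Lemma A.7(b), the loss is at least $\kappa-C\log T$. $\blacksquare$

### C. Other Lemmas

The first lemma is standard (see [12]). We include the proof for completeness.

**Lemma A.1.** *Let $Z$ consist of independent Markov chains on $[k]$, possibly inhomogeneous, whose $L$-step transition probabilities are all at least $p_0>0$. Suppose that changing coordinate $j$ changes $f$ by at most $c_j$. Then for all real $\tau$,*
$$\log\mathbb Ee^{\tau(f(Z)-\mathbb Ef(Z))}\le\frac{\tau^2L^2}{8p_0^2}\sum_jc_j^2 .$$

*Proof.* Reveal the coordinates in order, one chain after another. Given two values of coordinate $j$, run the two continuations independently until they meet, and together afterwards. They differ $l$ steps later with probability at most $(1-p_0)^{\lfloor l/L\rfloor}$.

So the $j$th increment of the Doob martingale has conditional range at most $\sum_{l\ge0}(1-p_0)^{\lfloor l/L\rfloor}c_{j+l}$. By Young's convolution inequality, the squared ranges sum to at most $(L/p_0)^2\sum c_j^2$. Now apply Hoeffding's lemma to each increment. $\blacksquare$

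**Lemma A.2.**

(a) *$P^{t_g-s_g}>0$ and $c\eta_g\le\|h^g\|\le C\eta_g$.*

(b) *$J$ and $J_0$ have the same support, and on it $|\log R-W|\le CS_2$.*

(c) *Under any law as in Lemma A.1 with $p_0=3p/4$, we have $\log\mathbb Ee^{\tau(W-\mathbb EW)}\le C\tau^2S_2$. This includes $J$ and $J_0$, and it remains true if one party's trace is held fixed.*

(d) *There is a set $G$ with $J(G^c)\le e^{-cS_2}$ and $J_0(G)\le e^{-cS_2}$.*

*Proof.* (a) No column of $P^d$ is zero, so finiteness of $\eta_g$ forces $P^{t_g-s_g}>0$. Hence $1+h^g\ge p$ and $e^{\eta_g}\le1/p$. The first bound gives $\eta_g\le2\|h^g\|/p$. Since $\pi$ is an average of the rows of $P^{t_g-s_g}$, we also have $\|h^g\|\le e^{\eta_g}-1\le\eta_g/p$.

(b) The law of $X_I$ is $\prod_{t\in I}\pi(z_t)$ times the product of $1+h_{t-s}(z_s,z_t)$ over consecutive $s<t$ in $I$. Factors inside a turn are common to $J$ and $J_0$, so
$$R(z)=\frac{\prod_{g\le m}\big(1+h^g(z_{s_g},z_{t_g})\big)}{\prod_{g<m}\big(1+h_{t_{g+1}-s_g}(z_{s_g},z_{t_{g+1}})\big)}.$$
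Every factor shown lies in $[p,1/p]$. So the logarithm of the numerator is within $CS_2$ of $W$.

For the denominator, note that $h_{d+1}=Ph_d$ and $h_{d+d'}(a,b)=\sum_v\pi(v)h_d(a,v)h_{d'}(v,b)$. Hence $\|h_{t_{g+1}-s_g}\|\le\|h^g\|\,\|h^{g+1}\|$, and these bounds sum to at most $CS_2$.

(c) Each time belongs to at most two hand-overs, so $\sum c_j^2\le16\sum\|h^g\|^2\le CS_2$.

(d) We have $\mathbb E_{J_0}W=0$, while
$$\mathbb E_JW=\sum_g\mathbb E_{\pi\otimes\pi}(h^g)^2\ge p^2\sum_g\|h^g\|^2\ge cS_2 .$$
Take $G=\{W\ge\frac12\mathbb E_JW\}$ and apply (c). $\blacksquare$

For the next two lemmas, number Alice's times $1,\dots,n$ in increasing order. For $j\ge2$, let $P_j$ be the transition matrix from her $(j-1)$st time to her $j$th, and put $\sigma_j(a,b)=\pi(a)P_j(a,b)$.

Consider a random list $Y=(x^1,\dots,x^N)$ of traces in $[k]^n$. Column $j$ of the list consists of the $j$th entries of all the traces. Let $\hat\pi_j$ be the empirical law of column $j$, and let $\hat\sigma_j$ be that of columns $j-1$ and $j$ together.

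**Lemma A.3.** *Suppose that each $x^l_1$ has law $\pi$, and that each $x^l_j$ has law $P_j(x^l_{j-1},\cdot)$ given all earlier columns. Let $\alpha\in(0,1)$ be such that $\alpha\hat\pi_j<\pi$ and $\alpha\hat\sigma_j\le\sigma_j$ always hold. Let $\rho_Y$ be the Markov chain with marginals $(\pi-\alpha\hat\pi_j)/(1-\alpha)$ and consecutive pair marginals $(\sigma_j-\alpha\hat\sigma_j)/(1-\alpha)$.*

*Then there is a mechanism, perfectly private under $\{\theta\}$, whose output $Y$ gives $X_A$ the posterior*
$$\nu_Y=\frac\alpha N\sum_l\mathbf 1_{x^l}+(1-\alpha)\rho_Y .$$
*The mechanism has an unpublished position variable $I\in\{0,\dots,N\}$, independent of the data, with $\Pr(I=0)=1-\alpha$. Given $I=l\ge1$, the list has its original law and $X_A=x^l$.*

*Proof.* The $j$th transition probability of $\rho_Y$ is
$$\frac{\sigma_j(a,b)-\alpha\hat\sigma_j(a,b)}{\pi(a)-\alpha\hat\pi_{j-1}(a)} .$$
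Given the earlier columns, $\hat\sigma_j(a,b)$ has mean $\hat\pi_{j-1}(a)P_j(a,b)$, so this ratio has mean $P_j(a,b)$. The initial law of $\rho_Y$ has mean $\pi$. Taking conditional expectations from the last column back to the first gives $\mathbb E\rho_Y=P_A$. Each $x^l$ also has law $P_A$.

Draw $Y$. Independently, let $I=0$ with probability $1-\alpha$, and let $I$ be uniform on $[N]$ otherwise. Let $Z=x^I$ if $I\ge1$, and draw $Z$ from $\rho_Y$ if $I=0$. Then $Z$ has law $P_A$ given any value of $I$. On input $x$, the mechanism samples $(Y,I)$ conditionally on $Z=x$ and publishes $Y$.

The posterior is $\nu_Y$, which has the same single and consecutive pair marginals as $P_A$. For every $t\in[T]$, the probability $\Pr(X_t=a\mid X_A)$ depends on at most two consecutive coordinates of $X_A$. Hence $\Pr(X_t=a\mid Y)=\pi(a)$. $\blacksquare$

To bring $\alpha$ close to $1$, we move the traces in a stratified way, as in [10], while keeping them pairwise independent.

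**Lemma A.4.** *For every prime $q$, the hypotheses of Lemma A.3 can be met with $N=q^3$ pairwise independent traces and $1-\alpha\le C/q$.*

*Proof.* A *block* is a family of $q^2$ variables
$$U_{ij}=\frac{\big((ij+b_1i+b_2j+b_0)\bmod q\big)+V_{ij}}q,\qquad i,j\in\mathbb Z_q .$$
Here $b_0,b_1,b_2$ are uniform on $\mathbb Z_q$, the $V_{ij}$ are uniform on $[0,1)$, and all are independent. The affine part makes the $U_{ij}$ uniform and pairwise independent.

The residue equals $(i+b_2)(j+b_1)$ plus a constant. So it takes one value $2q-1$ times and every other value $q-1$ times. It follows that every subinterval of $[0,1)$ of length $r$ contains between $rq^2-3q$ and $rq^2+3q$ of the $U_{ij}$.

To generate a column, group the traces by their current state. For the first column, use a single group and the law $\pi$. Split each group into sets of size $q^2$, with fewer than $q^2$ traces left over. Give each set an independent block, and give each leftover trace an independent uniform variable. Move each trace by applying the inverse distribution function of its transition law to its variable.

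Given the past, any two traces move independently and with the right laws. So they are independent copies of $X_A$.

A group has at most $q$ blocks, so
$$|\hat\sigma_j(a,b)-\hat\pi_{j-1}(a)P_j(a,b)|\le(3q^2+q^2)/q^3=4/q .$$
Similarly $\|\hat\pi_1-\pi\|\le4/q$. Thus $\hat\pi_j-\pi=(\hat\pi_{j-1}-\pi)P_j+e_j$, where $e_j$ sums to zero and $\|e_j\|_1\le4k^2/q$.

Any $L$ consecutive steps contract zero-sum vectors in $\ell_1$ by a factor of at most $1-p$. Hence $\|\hat\pi_j-\pi\|_1\le4k^2L/(pq)$ for all $j$.

The nonzero entries of $\sigma_j$ are at least $p^2$, and $\hat\sigma_j$ vanishes wherever $\sigma_j$ does. So $\alpha=(1+C/q)^{-1}$ works. $\blacksquare$

The next lemma produces rare inputs on which $W$ is large, although each party's share on its own is typical. Primes refer to the schedule $(A',B')$.

**Lemma A.5.** *For every $u\ge1$ there are $A'\subseteq A$, $B'\subseteq B$, a coupling $\tilde J$ of $P_{A'}$ and $P_{B'}$, and a number $\kappa\ge cK(u)-C(1+S_2)$ such that:*

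(a) *$P^{t-s}>0$ for all $s<t$ in $A'\cup B'$, and $S_2'\le S_2$.*

(b) *$\tilde J\big(\min\{W',\log R'\}\ge\kappa\big)\ge0.9$.*

(c) *Let $E$ be an event, determined by the data and independent coins, on which $R'\ge1$. If $E$ has probability at least $1/2$ under $\tilde J$, then it has probability at least $e^{-u/2}/4$ under $J'$.*

*Proof.* **Weights.** There are $w_g\in[0,1]$ with $\sum w_g^2\le2u$ and $\sum w_g\eta_g\ge K(u)/3$. To see this, give weight $1$ to the $\lfloor u\rfloor$ most influential hand-overs, and let $r^2=\sum_{g>u}\eta_{(g)}^2$.

If $r>0$ and $\sqrt u\,\eta_{(\lfloor u\rfloor+1)}\le r$, give each remaining hand-over the weight $\sqrt u\,\eta_g/r$. Otherwise $\sqrt u\,r\le2\sum_{g\le u}\eta_{(g)}$, and the remaining weights can be zero.

**Thinning.** Choose a nonempty class $\Gamma$ of indices modulo $2(L+1)$ that maximizes $\sum_{g\in\Gamma}w_g\eta_g$. This sum is at least $cK(u)$. Keep the hand-overs in the class modulo $L+1$ that contains $\Gamma$, and let $A'\cup B'$ consist of their endpoints.

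Consecutive kept hand-overs are separated by $L$ discarded ones, hence by at least $L$ steps. Each new hand-over of $(A',B')$ spans its own discarded hand-over, and max-influence does not increase with the gap. This proves (a).

**Coupling.** Renumber the kept hand-overs $1,\dots,n$, so that $\Gamma$ consists of every second one. Let $Z_j\in[k]^2$ be the pair of states at the $j$th. One of these states is Alice's and the other is Bob's.

Under $J_0'$, the sequence $(Z_j)$ is a Markov chain with $Z_1\sim\pi\otimes\pi$ and all transition probabilities at least $p^2$. So it can be generated from independent coins $1,\dots,n+1$, each showing heads with probability $p^2$. On heads, $Z_j$ is drawn afresh from $\pi\otimes\pi$. On tails, it is drawn from the residual kernel.

Call $j\in\Gamma$ *free* if coins $j$ and $j+1$ both show heads. These events are independent and have probability $p^4$. Let $\mathcal F$ record the coins and all $Z_j$ that are not free. Given $\mathcal F$, the free $Z_j$ are independent with law $\pi\otimes\pi$.

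Define $\tilde J$ by reweighting this experiment with the density
$$\Phi=\prod_{j\text{ free}}\Big(1+\frac{w_j\,h^j(Z_j)}{2\|h^j\|}\Big),$$
where $0/0=0$. This preserves the law of $\mathcal F$, the conditional independence, and both marginals of each free $Z_j$. So $\tilde J$ is a coupling of $P_{A'}$ and $P_{B'}$.

Moreover, $\mathbb E_{J_0'}\Phi^2\le\prod_j(1+w_j^2/4)\le e^{u/2}$. For $E$ as in (c), the Cauchy–Schwarz inequality gives
$$J'(E)\ge J_0'(E)\ge e^{-u/2}\tilde J(E)^2,$$
which proves (c).

**Score.** No two free indices are adjacent, so
$$W'=W_0+\sum_{j\text{ free}}F_j(Z_j),$$
where $W_0$ and the functions $F_j$ are determined by $\mathcal F$. Here $F_j$ is $h^j$ plus the terms of at most two adjacent new hand-overs. Each such term is a $\pi$-centered function of one coordinate of $Z_j$.

It follows that $W_0=\mathbb E_{J_0'}[W'\mid\mathcal F]$. By Lemma A.2(c), $W_0$ has mean $0$ and variance at most $CS_2$, under either law.

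Under $\tilde J$ and given $\mathcal F$, the $F_j(Z_j)$ are independent, with total variance at most $CS_2$. Their means are the constants
$$a_j=\frac{w_j\,\mathbb E_{\pi\otimes\pi}(h^j)^2}{2\|h^j\|}\in[cw_j\eta_j,\ C\eta_j].$$
The sum $\sum_{j\text{ free}}a_j$ has mean at least $cK(u)$ and variance at most $CS_2$. Hence the same two bounds hold for $W'$ under $\tilde J$. Chebyshev's inequality and Lemma A.2(b) now give (b). $\blacksquare$

The mechanism for $\Theta_{\rm all}$ reweights a random sample so that it matches given moments exactly. This device is also used in [2].

**Lemma A.6.** *For every $A\subseteq[T]$ and $\gamma\in(0,1/2]$ there are a law $\mu$ on $[k]^A$, an integer $N\le(T/\gamma)^C$, and a mechanism of the following form. It inserts its input at a uniform position $I$ among $N-1$ independent draws from $\mu$. It publishes the resulting list $y$ with probability $\omega_I(y)$, and publishes $\perp$ otherwise. Moreover:*

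(a) *The mechanism is perfectly private under $\Theta_{\rm all}$.*

(b) *The law of $X_A$ under any chain in $\Theta_{\rm all}$ is at most $T^C\mu$.*

(c) *For each input in the support of $\mu$, the output is $\perp$ with probability at most $\gamma$.*

(d) *For each list, the weights $\omega_l$ are all zero or all in $[1/2,1]$.*

*Here $C$ depends only on $k$.*

*Proof.* Let $\mathcal U$ be the span of the functions $x\mapsto\Pr_\vartheta(X_A=x,X_t=a)$, over $\vartheta\in\Theta_{\rm all}$, $t\in[T]$ and $a\in[k]$.

The probability of a path depends only on its first state and its transition counts, and these take at most $kT^{k^2}$ values. So for each $(t,a)$, the functions above are combinations of at most $kT^{k^2}$ fixed path-counting functions. Hence $D=\dim\mathcal U\le k^2T^{k^2+1}$.

Auerbach's lemma says that a finite-dimensional normed space has a basis of unit vectors whose dual functionals also have norm one. Apply it to $(\mathcal U,\|\cdot\|_1)$, and extend the functionals by the Hahn–Banach theorem. This gives a basis $v_1,\dots,v_D$ and functions $\varphi_1,\dots,\varphi_D$ with
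$$\|v_i\|_1=1,\qquad|\varphi_j|\le1,\qquad\sum_xv_i(x)\varphi_j(x)=\mathbf 1[i=j].$$
Put $\mu=D^{-1}\sum_i|v_i|$. Every $v\in\mathcal U$ satisfies $|v|\le D\|v\|_1\,\mu$, which proves (b). On the support of $\mu$, put $f_i=v_i/\mu$, so that $|f_i|\le D$.

For a list $y=(x^1,\dots,x^N)$, let $\hat{\mathbb E}$ denote the average over its entries. Set
$$H_{ij}=\hat{\mathbb E}f_i\varphi_j,\qquad r_i=\mathbb E_\mu f_i-\hat{\mathbb E}f_i .$$
Call $y$ *good* if all entries of $H-\mathrm{Id}$ and of $r$ are at most $\gamma/(8D)$ in absolute value.

For a fixed input, each of these at most $2D^2$ entries has mean square at most $5D^2/N$. So with $N=\lceil1280D^6/\gamma^3\rceil$, the list is good except with probability $\gamma/2$.

If $y$ is not good, let all $\omega_l=0$. If $y$ is good, then $H$ is invertible and $b=H^{-1}r$ satisfies $\|b\|\le\gamma/(4D)$. In that case set
$$\omega_l=\frac{1+\sum_jb_j\varphi_j(x^l)}{1+\gamma/4}\in[1-\gamma/2,\,1].$$
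This gives (c) and (d).

For a good list, the equation $Hb=r$ says that
$$\frac1N\sum_l\omega_l\frac{v(x^l)}{\mu(x^l)}=\frac{\sum_xv(x)}{1+\gamma/4}$$
for $v=v_1,\dots,v_D$, and hence for all $v\in\mathcal U$. Take $v(x)=\Pr_\vartheta(X_A=x,X_t=a)$ and multiply by $\mu^{\otimes N}(y)$. We obtain
$$\Pr_\vartheta(\text{output}=y,\ X_t=a)=\frac{\mu^{\otimes N}(y)}{1+\gamma/4}\,\Pr_\vartheta(X_t=a).$$
So the event that any given list is published is independent of $X_t$. By complementation, so is the event that $\perp$ is published. This proves (a). $\blacksquare$

**Lemma A.7.** *Let a release be $(\epsilon,\delta)$-private at time $i$ under $\{\theta\}$, with $\epsilon\ge0$ and $\delta\le1/2$. Then $e^\epsilon\ge p/(4\zeta)$ in each of the following cases:*

(a) *Some estimator of $X_i$ errs with probability at most $\zeta$.*

(b) *There is a set $E$ of outputs, of positive probability at least $4k\delta$, on which the posterior of $X_i$ always has an atom of mass at least $1-\zeta$.*

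*Proof.* (a) Fix $a\ne b$. The estimate equals $a$ with probability at least $1-\zeta/p$ given $X_i=a$, and at most $\zeta/p$ given $X_i=b$. So $1/2\le(1+e^\epsilon)\zeta/p\le2e^\epsilon\zeta/p$.

(b) We may assume $\zeta\le1/2$. For some state $a$, the part $E_a$ of $E$ on which the atom is $a$ has positive probability $r\ge4\delta$. Then $\Pr(E_a\mid X_i=a)\ge r/2$, while $\Pr(E_a\mid X_i=b)\le\zeta r/p$ for $b\neq a$. Hence $r/2\le e^\epsilon\zeta r/p+r/4$. $\blacksquare$
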